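# Multi-Token Prediction with Perfect Marginals: How far can any decoder go?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-token prediction (MTP) heads trained by cross-entropy estimate the marginal laws of future tokens, and many inference-time methods try to turn these marginals into faster exact decoding. We determine the worst-case limit of all such methods, up to logarithmic factors. For $N$ tokens, $K$ perfect heads, and targets with entropy at most $H$, total correlation at most $\mathrm{TC}$ and dual total correlation at most $\mathrm{DTC}$, the optimal number of sequential model calls is

$$\tilde\Theta\Bigl(N/K+\min\bigl\{H,\ \mathrm{TC},\ \sqrt{N\cdot\mathrm{DTC}}\bigr\}\Bigr).$$

The lower bound holds for every algorithm that queries the model on polynomially many prefixes per call, even if it samples only approximately. Ordinary fixed-window speculation attains the square-root term, with no tuning and no logarithmic loss. This rests on a new transport inequality for dual total correlation. Revealing the joint law of $w$ consecutive tokens improves that term by a factor of $\sqrt w$, and no fixed order of marginals removes it. Independence alone does not explain the barrier: on some targets every decoder needs $\tilde\Omega(\sqrt N)$ calls with perfect marginals, while other independent heads finish in two expected rounds.

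## 1 Introduction

Speculative decoding drafts several tokens, checks them in one pass of the target model, and preserves the target distribution exactly (Leviathan et al., 2023; Chen et al., 2023). Multi-token prediction supplies the draft from heads that predict several future positions at once (Stern et al., 2018; Gloeckle et al., 2024; Cai et al., 2024). At the optimum of the cross-entropy loss, each head outputs the marginal law of its position given the committed prefix. Horizon controllers, draft trees and stronger verifiers are different ways of using this information.

Anand, Parwani and Cao (2026) ask how far such heads should draft. They express the gain of each horizon through acceptance survival and learn to choose the horizon online. They also show that perfect marginals leave a block mismatch equal to the total correlation. In their example, a fair bit repeated many times, the first round commits fewer than three tokens on average at every horizon. Their completion-time bound takes an achievable throughput as a hypothesis. Two questions remain: *which property of the target sets that throughput, and could another decoder extract much more from the same heads?*

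The repeated bit shows that total correlation cannot be the whole answer. Its total correlation is linear in the length, yet the heads predict everything correctly after the first round. We instead count the information that each token adds about the tokens after it. The sum of these contributions is the dual total correlation, which is $\log2$ for the repeated bit. If the average contribution is $b$ nats per token, we show that ordinary speculation with enough heads commits $\Omega(1/\sqrt b)$ tokens per round. No decoder improves on this in the worst case by more than logarithmic factors.

The square root comes from rare branches. A branch of probability $\varphi$ adds about $\varphi\log(1/\varphi)$ nats, but it can shift every later marginal by $\varphi$. It then ends ordinary drafts after about $1/\varphi$ tokens, even when it is not taken. One such branch every $1/\varphi$ tokens gives $b\approx\varphi^2$, up to the logarithm. Moreover, the branch can be chosen so that the marginals reveal nothing about the typical continuation.

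The paper makes four contributions.

- **Round complexity.** We determine the minimax number of calls, up to logarithmic factors, jointly in the length, the number and order of the heads, and the three information measures (§3).
- **A guarantee for the standard decoder.** Fixed-window speculation uses $O(N/K+\sqrt{N\cdot\mathrm{DTC}})$ rounds on every target. The bound also covers imperfect heads and identifies a minimax-optimal horizon (§4).
- **A barrier for every decoder.** A biased and hidden version of the repeated bit gives the matching lower bound on a binary vocabulary (§5.1).
- **Higher-order marginals.** The barrier persists when the model reveals the joint law of any $r$ future positions, for every fixed $r$ (§5.2).

## 2 Related Work

**Efficiency of speculative decoding.** Yin et al. (2024) give an exact rejection formula for autoregressive drafters, and Zhao and Cai (2026) give one for the round count of parallel drafters. Qiang et al. (2026) define and measure the smallest per-position rejection rate at a given conditioning order. Pankratov and Alistarh (2025) and Pan (2026) bound the accepted length of budgeted draft trees. Sun et al. (2025) introduce block verification, which we use for the total-correlation term. These works analyze draft-and-verify schemes. Our lower bound assumes no such structure and allows arbitrary computation on everything the heads have returned.

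**Parallel sampling from marginals.** If arbitrary subsets of positions can be conditioned on, every distribution can be sampled in sublinearly many parallel rounds (Anari et al., 2024; 2025). For masked diffusion, Chen, Cong and Li (2025) obtain expected KL error $\epsilon$ in $O((1+\min\{\mathrm{TC},\mathrm{DTC}\}/\epsilon)\log N)$ steps. They also extract from Austin (2020) a weaker bound of order $\sqrt{N\cdot\mathrm{DTC}/\epsilon}$, which is the closest precursor of our upper bound. That sampler is approximate and needs an estimate of $\mathrm{DTC}$. MTP conditions only on prefixes. We show that the square root is then unavoidable, and that the usual exact decoder attains it.

**Proof techniques.** Dual total correlation is due to Han (1978). Marton (1996) bounds transport distance by relative entropy, and Austin (2020) relates small dual total correlation to mixtures of near-products. Our use of square-root vectors resembles the product test of Harrow and Montanaro (2013). Hiding one secret per round is standard in parallel lower bounds (Karp et al., 1988; Anari et al., 2024), as is moment matching in statistics (Wu and Yang, 2016). The new ingredients are Lemma 1, the induction that extends it across rounds, and the hard targets.

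## 3 Speculation as a Query Problem

We first specify what a decoder may observe, and then state the main theorem.

### 3.1 One Call, Many Prefixes

Let $X=X_{1:N}$ have law $P$ over a finite vocabulary with at least two symbols. For a prefix $u$ with $P(u)>0$, let $P_t(\cdot|u)$ be the conditional law of $X_t$ and $p(\cdot|u)$ the next-token law. Logarithms are natural unless marked otherwise.

**Definition 1 (MTP oracle).** Fix $1\le w\le K\le N$ and $B\ge K+1$. A *call* submits at most $B$ prefixes. For each prefix $u$, it returns the conditional joint law of every run of at most $w$ consecutive tokens among the next $K$ positions. It returns $\bot$ if $P(u)=0$. A *decoder* is any randomized algorithm that accesses $P$ only through calls. It is *exact* if its output has law $P$.

The case $w=1$ describes perfect independent heads together with the target's next-token head. Larger $w$ describes perfect heads that also see the previous $w-1$ draft tokens. Adaptive horizons, trees, reuse of rejected drafts and arbitrary verification rules all fit Definition 1.

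**The fixed-window decoder.** At a committed prefix $u$ of length $s$, this decoder samples $Y_t\sim q_{s,t}(\cdot|u)$ independently for $s<t\le\min\{s+K,N\}$. From left to right, it accepts $Y_t$ with probability $\min\{1,p(Y_t)/q_{s,t}(Y_t)\}$, where $p$ is the target conditional along the draft. At the first rejection it commits a token from the normalized positive part of $p-q_{s,t}$. After full acceptance it commits a bonus token from the target, if a position remains. This decoder is exact, and with perfect heads each round takes at most two calls.

### 3.2 Three Measures of a Target

Write $X_{-t}$ for all tokens other than $X_t$, and set

$$\mathrm{TC}(P)=\sum_tH(X_t)-H(X),\qquad \mathrm{DTC}(P)=H(X)-\sum_tH(X_t|X_{-t}).$$

The chain rule gives

$$\mathrm{DTC}(P)=\sum_t\mathbb E\,\delta_t(X_{<t}),\qquad \delta_t(u)=I(X_t;X_{>t}\mid X_{<t}=u).\tag{1}$$

A token contributes to (1) only if it changes the law of what follows. This gives a quantitative form to the "choice points" of Gloeckle et al. (2024). For example, suppose the tokens are independent given a latent plan $Z$. Then $H(X_t|X_{-t})\ge H(X_t|Z)$, so

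$$\mathrm{DTC}(P)\le I(X;Z)\le H(Z).\tag{2}$$

The entropy and total correlation of such a target may both be linear in $N$.

Let $R^\star(h,c,d)$ be the least worst-case expected number of calls of an exact decoder, over targets with $H(X)\le h$, $\mathrm{TC}(P)\le c$ and $\mathrm{DTC}(P)\le d$. Throughout, $L=\lceil\log_2(8BN)\rceil$.

**Theorem 1 (Round complexity of MTP).** *There is a universal constant $C$ such that, for all $N,K,w,B$ as above and all $h,c,d\in[0,\infty]$,*

$$\frac{\Psi}{CL^2}\le R^\star(h,c,d)\le C\Psi,\qquad \Psi=\frac NK+\min\Bigl\{\frac Nw,\ h,\ c,\ \sqrt{\frac{Nd}{w}}\Bigr\}.$$

Each term of the minimum has its own decoder. Sampling $w$ tokens at a time gives $N/w$. Drafting the mode of each head gives $h$, and block verification gives $c$. These short arguments are in Appendix C. The next two sections treat the last term and the lower bound.

## 4 From Dual Total Correlation to Decoding Rounds

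We bound the rejection probability of one round, and then extend the bound to a whole generation. Appendix A contains the proofs.

### 4.1 One round

**Lemma 1 (Transport inequality).** *Every law $P$ on $n$ tokens, with marginals $P_t$ and $D=\mathrm{DTC}(P)$, satisfies*

$$\sum_{t=1}^n\mathbb E\,\mathrm{TV}\bigl(p(\cdot|X_{<t}),P_t\bigr)\le13\sqrt{nD}+40\,nD.$$

The left side bounds the probability that a draft from perfect marginals is rejected. Marton's argument and the inequality $\mathrm{TC}\le(n-1)\mathrm{DTC}$ give only $n\sqrt{D/2}$. At $b$ nats per token, that certifies drafts of length about $b^{-1/3}$, whereas Lemma 1 certifies length about $b^{-1/2}$.

The proof follows two independent samples and tracks the overlap between the laws of their futures. Passing a position where their next-token laws disagree increases the overlap. Only the information terms $\delta_t$ can decrease it on average. Since the overlap starts at its maximum, the total disagreement is controlled by $D$.

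### 4.2 Many rounds

We allow arbitrary independent heads, and measure their fitting error by

$$\varepsilon_t=\max_{\max\{0,t-K\}\le s<t}\mathrm{TV}\bigl(P_t(\cdot|X_{\le s}),q_{s,t}(\cdot|X_{\le s})\bigr),\qquad \Phi=\sum_t\mathbb E\,\varepsilon_t^2.$$

**Theorem 2 (The fixed window).** *For every target, every $K\ge1$ and all independent heads, the number $T$ of rounds of the fixed-window decoder satisfies*

$$\mathbb E\,T\le\Bigl\lceil\frac N{K+1}\Bigr\rceil+160\sqrt{N\bigl(\mathrm{DTC}(P)+\Phi\bigr)}.$$

No stationarity or mixing is assumed. Lemma 1 cannot simply be summed over rounds, because one informative token may spoil many drafts before it is reached. We therefore cut the text into pieces with little expected information and argue by induction on length. A piece can still be difficult on rare histories, and concavity shows that these histories consume at most half of the inductive bound.

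**Remark 1 (Sharpness).** Let $0<d\le N/4$. With perfect heads and the standard verifier, there is a binary Markov chain with $\mathrm{DTC}\le d$ on which every rule that chooses horizons before drafting needs at least $\sqrt{Nd}/5$ expected rounds.

### 4.3 From rounds to the horizon

**Corollary 1 (How far to draft).** *Suppose the heads are perfect and a round with horizon $k$ costs $1+\kappa k$, where $0<\kappa\le1$. Let $0<d\le N/4$. Every fixed window $K\ge1$ with*

$$\min\{1/\kappa,\sqrt{N/d}\}-1\le K\le1/\kappa$$

*has expected completion time $O(1+\kappa N+\sqrt{Nd})$ on all targets with $\mathrm{DTC}\le d$. On one such target, every pre-draft horizon controller using the standard verifier needs $\Omega(1+\kappa N+\sqrt{Nd})$.*

A fixed window is therefore minimax optimal among horizon controllers, up to a constant. Adaptive control can still help on particular targets.

## 5 No Decoder Goes Farther

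We now allow every decoder of Definition 1. Call a decoder *accurate* on a class if its output is within total variation $1/3$ of each target in the class. Appendix B contains the proofs.

### 5.1 Hiding a repeated bit

**Theorem 3 (Lower bound).** *Every decoder that is accurate on binary targets with $H\le h$, $\mathrm{TC}\le c$ and $\mathrm{DTC}\le d$ makes, on one of them, at least $\frac13\max\{m,\lfloor N/(K+L)\rfloor\}$ expected calls, where*

$$m=\Bigl\lfloor\min\Bigl\{\frac N{48wL},\ \frac h{24L^2},\ \frac c{24L^2},\ \frac{\sqrt{Nd/w}}{11L}\Bigr\}\Bigr\rfloor.$$

The main hard target has $m$ independent blocks, each with a secret set containing half of its body positions. A typical block places a few ones inside the secret set. A rare flag instead puts ones on the entire complement. We balance the two cases so that all marginals are equal. The decoder learns nothing about a block until it enters it, and it cannot cross the block without knowing the secret.

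These targets are easy for independent heads that ignore the rare flag.

**Proposition 1 (Other independent heads).** *Each target constructed for the bound $m/3$ has independent heads with which the fixed-window decoder takes at most $\lceil N/(K+1)\rceil+d$ expected rounds.*

Take $K=N$, $w=1$, $d=1$, $h=c=\infty$ and $B$ polynomial in $N$. With perfect marginals, every accurate decoder needs $\Omega(\sqrt N/\log N)$ calls. The heads of Proposition 1 need at most two expected rounds. The masked-diffusion sampler of Chen, Cong and Li (2025) is accurate after $O(\log N)$ steps. Thus the information discarded by marginal prediction can be worth a polynomial factor, and no inference-time use of the heads recovers it.

### 5.2 Higher-order marginals

Correlations between distant positions would expose the secrets above. A second construction hides them too.

**Theorem 4 (No fixed order suffices).** *Suppose a call returns, for each prefix, the conditional joint law of every set of at most $r$ future positions. Let $1\le d\le N/r^2$. Every decoder that is accurate on binary targets with $\mathrm{DTC}\le d$ makes, on one of them, at least*

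$$\frac13\Bigl\lfloor\frac{\sqrt{Nd}}{168\,rL^2}\Bigr\rfloor$$

*expected calls.*

Here the single rare branch is replaced by several, with weights chosen to cancel the first $r$ moments. For constant $r$, Theorem 2 matches this bound up to logarithmic factors while using only one-token marginals.

## 6 Conclusion and Future Work

We determined the worst-case round complexity of decoding with perfect MTP heads, up to logarithmic factors. Its dependence on dual total correlation is a square root, which ordinary speculation already attains. Improving that rate requires more information from the model than marginals of any fixed order provide.

The results are scaling laws. The constants are not optimized, and we report no experiments. The lower bounds are worst-case statements about output distributions, so they do not cover access to hidden states or to a separately trained drafter. It remains open whether the factor $1/r$ in Theorem 4 is attainable, and how much of the rejection seen in practice is caused by rare branches.

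## References

- E. Anand, M. R. Parwani, X. Cao. Adaptive multi-token prediction: How far should we go? arXiv:2610.28619, 2026.
- N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC, 2024.
- N. Anari et al. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
- T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.
- A. Barron. The strong ergodic theorem for densities. *Annals of Probability*, 1985.
- T. Cai et al. Medusa: Simple LLM inference acceleration framework with multiple decoding heads. ICML, 2024.
- C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
- F. Gloeckle et al. Better & faster large language models via multi-token prediction. ICML, 2024.
- T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.
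- A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *JACM*, 2013.
- R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. *JCSS*, 1988.
- Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.
- K. Marton. Bounding $\bar d$-distance by informational divergence. *Annals of Probability*, 1996.
- T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.
- S. Pankratov, D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. Preprint, 2025.
- X. Qiang et al. Beyond parallel blindness: Information floors and model gaps in block drafting. arXiv:2608.27339, 2026.
- M. Stern, N. Shazeer, J. Uszkoreit. Blockwise parallel decoding for deep autoregressive models. NeurIPS, 2018.
- Z. Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.
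- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
- M. Yin, M. Chen, K. Huang, M. Wang. A theoretical perspective for speculative decoding algorithm. NeurIPS, 2024.
- Y. Zhao, C. Cai. Training parallel speculative draft models by directly minimizing expected decoding rounds. arXiv:2610.10411, 2026.

---

**Guide to the appendices.**

- Appendix A analyzes the fixed-window decoder.
- Appendix B constructs the hard targets.
- Appendix C gives the remaining decoders and proves Theorem 1.

## A Proofs for the Fixed-Window Decoder

### Proof of Lemma 1

For a prefix $u$ of positive probability, let $\psi(u)$ be the unit vector with entries $\sqrt{P(z|u)}$, indexed by complete continuations $z$. Set $\psi(u)=1$ when $|u|=n$. Draw $X,X'$ independently from $P$ and define

$$\beta_t=\langle\psi(X_{\le t}),\psi(X'_{\le t})\rangle\in[0,1],\qquad\beta_0=1.$$

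*Splitting off one token.* Fix $u$ of length $t-1$. Put $p=p(\cdot|u)$ and $\bar\psi=\sum_vp(v)\psi(uv)$. Then

$$\psi(u)=\sqrt p\otimes\bar\psi+e,$$

where the $v$-th block of $e$ is $\sqrt{p(v)}\,(\psi(uv)-\bar\psi)$, taken to be zero if $p(v)=0$. The vector $e$ is orthogonal to $\sqrt p\otimes x$ for every $x$, and $\|e\|^2=1-\|\bar\psi\|^2$.

Let $Q$ be the law of $X_{>t}$ given $u$. By Cauchy–Schwarz and Jensen,

$$\|\bar\psi\|\ge\langle\bar\psi,\sqrt Q\rangle=\mathbb E\Bigl[\sqrt{\tfrac{Q(X_{>t})}{P(X_{>t}|uX_t)}}\Bigm|u\Bigr]\ge\exp(-\delta_t(u)/2).$$

Hence $\|e\|^2\le\delta_t(u)$.

*Drift of the overlap.* Condition on $X_{<t}$ and $X'_{<t}$, and use primes for the second sample. Set

$$\alpha=\langle\sqrt p,\sqrt{p'}\rangle,\qquad\sigma_t=\sqrt{1-\alpha^2},\qquad\omega=\|e\|+\|e'\|.$$

By independence, the conditional mean of $\beta_t$ is $\bar\beta=\langle\bar\psi,\bar\psi'\rangle\ge0$. Orthogonality gives

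$$\langle e,\sqrt{p'}\otimes\bar\psi'\rangle=\langle e,(\sqrt{p'}-\alpha\sqrt p)\otimes\bar\psi'\rangle\le\sigma_t\|e\|,$$

and the same holds with the samples exchanged. Expanding $\beta_{t-1}$ therefore yields

$$\beta_{t-1}\le\alpha\bar\beta+\sigma_t\omega+\omega^2/4.$$

Multiply by $1+\sigma_t^2/2$, which is at most $3/2$, and use $\alpha(1+\sigma_t^2/2)\le1$. Whenever $\beta_{t-1}\ge1/2$, we obtain

$$\bar\beta-\beta_{t-1}\ge\frac{\sigma_t^2}4-\frac32\sigma_t\omega-\frac38\omega^2\ge\frac{\sigma_t^2}8-5\omega^2\ge\frac{\sigma_t^2}8-10(\delta_t+\delta_t').\tag{3}$$

The middle step uses $\frac32\sigma_t\omega\le\frac18\sigma_t^2+\frac92\omega^2$.

*Stopping.* Let $\tau$ be the first $t$ with $\beta_t<1/2$, or $n$ if there is none. The event $\{\tau\ge t\}$ is determined by the prefixes of length $t-1$. Summing (3) and using (1),

$$\mathbb E(1-\beta_\tau)+\frac18\,\mathbb E\sum_{t\le\tau}\sigma_t^2\le20D.$$

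Thus $\Pr(\tau<n)\le40D$ and $\mathbb E\sum_{t\le\tau}\sigma_t^2\le160D$.

Finally, $P_t=\mathbb E\,p(\cdot|X'_{<t})$ and $\mathrm{TV}(p,p')\le\sqrt{1-\alpha^2}$. By convexity and Cauchy–Schwarz, the sum in the lemma is at most

$$\mathbb E\sum_{t\le n}\sigma_t\le\sqrt{160\,nD}+n\Pr(\tau<n)\le13\sqrt{nD}+40\,nD.\qquad\blacksquare$$

### Proof of Theorem 2

Call $s$ an *anchor* if a round starts with exactly $s$ tokens committed. Let $\mathcal F_t$ be generated by the output $X_{\le t}$ and the anchors up to $t$. The acceptance-and-correction rule makes $X_{t+1}$ have law $p(\cdot|X_{\le t})$ given $\mathcal F_t$. Hence the whole continuation has its target law given $\mathcal F_t$. Anchors are stopping times, and at an anchor the decoder depends only on the committed prefix.

Put $g_t=\delta_t+\varepsilon_t^2$. An *instance* consists of an anchor prefix $u$ of length $s$ and an integer $b$ with $s<b\le N$ and $n=b-s-1\le K$. Let

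$$G=\sum_{s<t<b}\mathbb E[g_t|u],$$

and let $Z$ be the number of anchors strictly between $s$ and $b$. We claim that

$$\mathbb E\,Z\le160\sqrt{nG}.\tag{4}$$

*Step 1: the first rejection.* Let $y=nG$ and $\rho=\Pr(Z\ge1)$. If the round reaches position $t$, it rejects there with probability $\mathrm{TV}(p(\cdot|X_{<t}),q_{s,t})$. Write $G=G_\delta+G_\varepsilon$ for the contributions of $\delta_t$ and $\varepsilon_t^2$. By data processing and (1), the law of the next $n$ tokens given $u$ has dual total correlation at most $G_\delta$. Lemma 1, the triangle inequality and Cauchy–Schwarz give

$$\rho\le13\sqrt{nG_\delta}+40\,nG_\delta+\sqrt{nG_\varepsilon}.$$

If $\sqrt y\le1/16$, this is at most $15.5\sqrt{nG_\delta}+\sqrt{nG_\varepsilon}\le16\sqrt y$. Otherwise $\rho\le1\le16\sqrt y$. So $\rho\le16\sqrt y$ in every instance.

*Step 2: a concave bound.* We prove (4) by induction on $n$. It is trivial for $n=0$. Assume it for all sizes below $n$, and consider any instance of size $n'\le n$, with parameter $G'$ and $y=n'G'$.

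Let $s_1$ be the end of its first round. Define $\Gamma=\mathbb E[\sum_{s_1<t<b}g_t\mid\mathcal F_{s_1}]$, so that $\mathbb E\,\Gamma\le G'$. On $\{s_1<b\}$ the remaining instance has size below $n$. The hypothesis and Cauchy–Schwarz give

$$\mathbb E\,Z\le\rho+160\,\mathbb E\bigl[\mathbf 1\{s_1<b\}\sqrt{n'\Gamma}\bigr]\le\rho+160\sqrt{\rho y}\le F(y),\tag{5}$$

where $F(y)=16y^{1/2}+640y^{3/4}$. The function $F$ is concave and increasing, and $F(y)\le96\sqrt y$ for $y\le2^{-12}$.

*Step 3: cutting the interval.* Take an instance of size $n$ and put $x=nG$. If $x=0$, Step 1 proves (4). Otherwise, give each $t\in(s,b)$ the deterministic weight $1/n+\mathbb E[g_t|u]/G$. These weights sum to $2$.

Let $\lambda=1/(32\sqrt x)$ and $b_0=s$. Let $b_i$ be the first $t<b$ at which the weight of $(b_{i-1},t]$ exceeds $\lambda$. If there is no such $t$, set $b_i=b$ and stop. The number $M$ of pieces $[b_{i-1},b_i)$ satisfies $M-1\le2/\lambda=64\sqrt x$.

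Let $n_i=b_i-b_{i-1}-1$ and $G_i=\sum_{b_{i-1}<t<b_i}\mathbb E[g_t|u]$. Then $n_i/n+G_i/G\le\lambda$, so

$$n_iG_i\le\lambda^2x/4=2^{-12}.$$

Apply (5) at the first anchor of piece $i$, if there is one. The remaining size is at most $n_i$. The remaining conditional sum of the $g_t$, taken to be zero if there is no anchor, has mean at most $G_i$. By Jensen's inequality, the expected number of further anchors in the piece is at most $F(n_iG_i)\le96\sqrt{n_iG_i}$.

The first anchor of the first piece is $s$, which $Z$ does not count. Therefore

$$\mathbb E\,Z\le M-1+96\sum_i\sqrt{n_iG_i}\le64\sqrt x+96\sqrt x,$$

which proves (4).

*Step 4: the whole text.* Partition $\{0,\dots,N-1\}$ into $\lceil N/(K+1)\rceil$ intervals of length at most $K+1$. Count the first anchor of each interval, and apply (4) to the others. Jensen, Cauchy–Schwarz and $\sum_t\mathbb E\,g_t=\mathrm{DTC}(P)+\Phi$ give the theorem. $\blacksquare$

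### Proof of Remark 1 and Corollary 1

Let $\gamma=\sqrt{d/N}\le1/2$. Start from a fair bit and repeat the previous bit with probability $(1+\gamma)/2$. By the Markov property, each $\delta_t$ is at most $\log2$ minus the entropy of one transition. This is at most $\gamma^2$, so $\mathrm{DTC}\le d$.

At draft offset $j\ge2$, the target has bias $\pm\gamma$ and the head has bias $\pm\gamma^j$. Their distance is at least $(\gamma-\gamma^2)/2\ge\gamma/4$ along every path. Whatever its horizon, a round commits at most $1+4/\gamma\le5/\gamma$ tokens in conditional expectation. Summing over rounds gives $\mathbb E\,T\ge\gamma N/5$, proving the remark.

A round with horizon $k$ commits at most $k+1$ tokens and costs at least $\max\{1,\kappa(k+1)\}$. With the remark, this gives the lower bound of the corollary. For the upper bound, a round with the stated window costs at most $2$, and Theorem 2 gives $\mathbb E\,T\le1+\kappa N+161\sqrt{Nd}$. $\blacksquare$

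## B Proofs of the Lower Bounds

All three constructions use the following lemma.

**Lemma 2 (One secret per call).** *Let the targets $P_S$ be indexed by independent random secrets $S_1,\dots,S_m$, with $1\le m\le N$. Suppose there are tests on strings, where test $i$ depends only on the string and $S_i$, such that:*

1. *every fixed string passes test $i$ with probability at most $2^{-L}$;*
2. *the answer at a prefix that fails test $i$ is determined by that prefix and $S_1,\dots,S_i$;*
3. *for every $S$, a sample from $P_S$ passes test $m$ with probability at least $5/6$.*

*Then every decoder accurate on this family makes at least $m/3$ expected calls on some $P_S$.*

*Proof.* Consider a modified run with the same internal randomness. Call $i<m$ returns $\bot$ at prefixes that pass test $i$, and the true answer elsewhere. The run is aborted if it attempts call $m$.

By condition 2 and induction, the first $i$ answers depend on the secrets only through $S_1,\dots,S_i$. So the prefixes in call $i$ are independent of $S_i$, and any output is independent of $S_m$. The probability that some prefix passes the test of its call, or that the output passes test $m$, is at most $(B(m-1)+1)2^{-L}\le1/8$.

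Outside this event, the real run agrees with the modified run. It therefore makes at least $m$ calls or outputs a string that fails test $m$. Accuracy and condition 3 bound the probability of such an output by $1/2$. Hence the decoder makes at least $m$ calls with probability at least $3/8$. Averaging over $S$ completes the proof. $\blacksquare$

Below, $\mathrm{Ent}(x)$ denotes the entropy of a Bernoulli$(x)$ variable. We use $L\ge4$ and $2^L\ge16N$.

### Proof of Theorem 3

Assume $m\ge1$, since otherwise the bound $m/3$ is empty. Let $N_0=\lfloor N/w\rfloor$, $n=\lfloor N_0/(3m)\rfloor$ and $a=4L/n$. The choice of $m$ gives $n\ge8L$ and $n\ge N/(12wm)$. In particular, $a\le1/2$.

*A sparse law.* Let $\nu$ be the law of $n$ independent Bernoulli$(a)$ bits, conditioned on having at least $L$ ones. Markov's inequality gives

$$\Pr(\mathrm{Bin}(n,a)\le L)\le4^L(1-3a/4)^n\le(4e^{-3})^L\le4^{-L}.$$

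The conditioning event is increasing. So under $\nu$, each bit equals one with probability at least $a$ given the earlier bits. The common marginal $a'$ thus satisfies

$$a\le a'\le a/(1-4^{-L}).\tag{6}$$

*One block.* A block is a flag bit followed by a body of $2n$ bits. Its secret $S$ is a uniformly random set of $n$ body positions. The flag equals one with probability $\varphi=a'/(1+a')\in[a/2,2a]$.

- If the flag is zero, the body has law $\nu$ on $S$ and is zero elsewhere.
- If the flag is one, the body is zero on $S$ and one elsewhere.

Since $(1-\varphi)a'=\varphi$, every bit has marginal Bernoulli$(\varphi)$, whatever the secret.

*The target.* Concatenate $m$ independent blocks with independent secrets. They have $m(2n+1)\le N_0$ bits. Place these at positions $w,2w,3w,\dots$, and set all other positions to zero. A run of $w$ tokens contains at most one nonconstant bit, so oracle answers are determined by one-token marginals.

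*Information.* We have $\mathrm{Ent}(\varphi)\le\varphi\log(e/\varphi)\le2aL=8L^2/n$. The entropy and total correlation of a block are each at most

$$(2n+1)\mathrm{Ent}(\varphi)\le24L^2.$$

By (1), the dual total correlation of a block is at most $\mathrm{Ent}(\varphi)+\mathrm{DTC}(\nu)$. With $\pi=\mathrm{Bernoulli}(a)$ and $Y\sim\nu$, expanding the divergences gives

$$\mathrm{DTC}(\nu)=\sum_t\mathbb E\,D_{\mathrm{KL}}\bigl(\nu(\cdot|Y_{-t})\,\|\,\pi\bigr)-D_{\mathrm{KL}}(\nu\|\pi^{\otimes n}).$$

The conditional law equals $\pi$ unless $Y_{-t}$ has exactly $L-1$ ones. In that case $Y_t$ is forced to be one, and the divergence is $\log(1/a)\le L$. This occurs at $L$ positions when $Y$ has exactly $L$ ones, and at no position otherwise. Hence

$$\mathrm{DTC}(\nu)\le2L^24^{-L}\le L^2/n.$$

All three measures add over independent blocks. For every value of the secrets, therefore,

$$H,\mathrm{TC}\le24L^2m\le\min\{h,c\},\qquad\mathrm{DTC}\le\frac{9L^2m}n\le\frac{108L^2wm^2}N\le d.\tag{7}$$

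*The tests.* A string passes test $i$ if it contains all of block $i$ and that block has positive probability under $S_i$. Passing requires at least $L$ specified positions to lie inside $S_i$ if the flag is zero, or outside $S_i$ if it is one. Either event has probability at most $2^{-L}$.

A failing prefix that contains block $i$ has answer $\bot$. For a shorter prefix, the later blocks are independent of it and have fixed marginals, so the answer depends only on $S_1,\dots,S_i$. A target sample always passes. Lemma 2 gives the bound $m/3$.

*The window term.* Take $\lfloor N/(K+L)\rfloor$ blocks, each consisting of $K$ zeros followed by $L$ secret uniform bits, and pad with zeros. Given the secrets, the target is a point mass, so $H=\mathrm{TC}=\mathrm{DTC}=0$. Test $i$ asks that block $i$ be present and correct. A prefix that ends before the end of block $i$ cannot see a later secret within its next $K$ positions. Lemma 2 applies again. $\blacksquare$

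Null prefixes are not essential here. Mix each target with an arbitrarily small amount of the uniform law. The new answer at $u$ is determined by $P(u)$ and the old answer, so Lemma 2 still applies. The three measures change by arbitrarily little.

### Proof of Proposition 1

The heads propose zero for flags and padding, Bernoulli$(a)$ on each secret set, and zero on its complement. The exception is a block whose flag has already been committed as one. There they propose the deterministic body.

A flag equal to one is never drafted, so it always ends a round, and its body causes no rejection. The flag position is rejected with probability at most $\varphi\le8L/n$.

When the flag is zero, a drafted secret position is rejected with probability equal to its conditional mean minus $a$. By (6), the expected sum over the block is at most

$$n(a'-a)\le8L\,4^{-L}\le L/n.$$

The expected total number of rejections is thus at most $9Lm/n\le d$, by (7). At most $\lceil N/(K+1)\rceil$ rounds end without a rejection. $\blacksquare$

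### Proof of Theorem 4

Put $\eta=\sqrt{d/N}/(8r)$. The assumptions give $1/(8N)\le\eta\le1/(8r^2)$.

*Matching moments.* Let $x_j=j^2/r^2$ for $0\le j\le r$. Lagrange interpolation gives weights $\lambda_j$ with $f(\eta)=\sum_j\lambda_jf(x_j)$ for every polynomial $f$ of degree at most $r$. Since $0<\eta<x_1$, we have $\lambda_0>0$. For $j\ge1$,

$$|\lambda_j|\le\frac\eta{x_j}\prod_{\substack{1\le i\le r\\i\ne j}}\frac{i^2}{|j^2-i^2|}=\frac{\eta r^2}{j^2}\cdot\frac{2(r!)^2}{(r-j)!\,(r+j)!}\le\frac{2\eta r^2}{j^2}.$$

Thus $\sum_{j\ge1}|\lambda_j|\le4r^2\eta\le1/2$.

Let $\pi_0$ put weight $\max\{\lambda_j,0\}$ on each $x_j$. Let $\pi_1$ put weight $1$ on $\eta$ and weight $\max\{-\lambda_j,0\}$ on each $x_j$. Their total masses agree and are at least one. After normalization, they have disjoint supports and the same first $r$ moments. Each has an atom of mass at least $1-4r^2\eta$ and at most $r$ other atoms, so

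$$H(\pi_z)\le\mathrm{Ent}(4r^2\eta)+4r^2\eta\log r\le4r^2\eta L,\qquad z\in\{0,1\}.\tag{8}$$

*Encoding one bit.* Let $\ell=\lceil20L/\eta\rceil$. Define $\mu_z$ by drawing $\theta\sim\pi_z$ and then $\ell$ independent Bernoulli$(\theta)$ bits. Any $r$ coordinates have the same law under $\mu_0$ and $\mu_1$.

The square roots of distinct atoms differ by at least $\sqrt\eta$. The corresponding Bernoulli laws therefore have overlap at most $1-\eta/2$. Summing over pairs of atoms,

$$\sum_y\sqrt{\mu_0(y)\mu_1(y)}\le\frac{r+2}2\,e^{-\eta\ell/2}\le2Ne^{-10L}.$$

This also bounds each error probability of the maximum-likelihood guess of $z$.

*The target.* Take $m=\lfloor N/(L\ell)\rfloor$ blocks, and pad with zeros. Block $i$ has a uniform secret $S_i\in\{0,1\}^L$ and encodes its bits in $L$ independent sub-blocks. A string passes test $i$ if it contains block $i$ and the $L$ guesses equal $S_i$. Generate the blocks in order. After the first block that fails its test, let all later blocks encode $0^L$.

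The probability of any failure is at most $\zeta=2^{-8L}$, because $2N^2e^{-10L}\le\zeta$. This gives condition 3 of Lemma 2, and condition 1 is immediate.

For condition 2, we claim that, given everything before a block $j$, any set of at most $r$ positions in blocks $j,\dots,m$ has a fixed law. That law depends on neither the past nor the secrets. The claim follows by backward induction on $j$. The selected positions after block $j$ have a fixed law given everything through block $j$, and those inside block $j$ have a fixed law by moment matching.

Consequently, the answer at a prefix that ends before the end of block $i$ depends only on $S_1,\dots,S_i$. If a prefix contains block $i$ and fails test $i$, the later secrets are never used. This proves condition 2.

*Information.* Let $P^\circ$ be the law in which every block encodes its secret regardless of failures. By (2) and (8),

$$\mathrm{DTC}(P^\circ)\le\frac N\ell\cdot4r^2\eta L\le\frac{Nr^2\eta^2}5=\frac d{320}.$$

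The actual target is within total variation $\zeta$ of $P^\circ$. By coupling and Fano's inequality, the entropy of any set of coordinates differs between them by at most $N\zeta+\mathrm{Ent}(\zeta)\le3\sqrt\zeta$. Since

$$\mathrm{DTC}=\sum_tH(X_{-t})-(N-1)H(X),$$

their dual total correlations differ by at most $6N\sqrt\zeta\le1/2$. As $d\ge1$, the target has $\mathrm{DTC}\le d$.

Finally, $\ell\le21L/\eta$ gives $m\ge\lfloor\sqrt{Nd}/(168rL^2)\rfloor$, and Lemma 2 completes the proof. $\blacksquare$

## C The Remaining Decoders

**Proposition 2 (Entropy and total correlation).** *For $w=1$, there is an exact decoder using $O(N/K+H(X))$ expected calls, and one using at most $3\lceil N/K\rceil+2\,\mathrm{TC}(P)$ expected calls.*

*Proof. Entropy.* Run the fixed-window decoder with a point mass at a mode of each marginal. A correction token differs from that mode, so its marginal probability given the anchor is at most $1/2$. The whole segment committed in that round then has conditional probability at most $1/2$. The number of rejections is therefore at most $\log_2(1/P(X))$, whose mean is $H(X)/\log2$.

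*Total correlation.* Split the text into windows of at most $K$ positions. At the start of a window, obtain its conditional marginals with one call, and let $Q$ be their product. Use these same marginals throughout the window, with the block verifier of Sun et al. (2025) and no bonus token. We recall that verifier in the form needed here.

Suppress the committed prefix, and let $k$ positions remain. For a continuation $y$, put

$$M(y)=\min_{0\le i\le|y|}\frac{Q(y_{\le i})}{P(y_{\le i})},\qquad A(y)=P(y)M(y),$$

with $A(y)=0$ when $P(y)=0$. Then $A(yv)=\min\{A(y)p(v|y),Q(yv)\}$. Let $A^+(y)=\sum_vA(yv)$ for $|y|<k$, and $A^+(y)=0$ for $|y|=k$.

Draw $Y\sim Q$ and query its prefixes in one call. Scan them from longest to shortest, stopping at $y$ with probability

$$\frac{A(y)-A^+(y)}{Q(y)-A^+(y)}.$$

By backward induction, the scan reaches $y$ with probability $Q(y)-A^+(y)$ and stops there with probability $A(y)-A^+(y)$. If $|y|<k$, append a correction $v$ with probability proportional to $A(y)p(v|y)-A(yv)$.

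The round thus commits $yv$ by correction with probability $P(yv)(M(y)-M(yv))$. It accepts a full draft $y$ with probability $P(y)M(y)$. Equivalently, draw a target continuation and an independent $\mathrm{Exp}(1)$ threshold, and commit tokens through the first position where $\log(P/Q)$ exceeds the threshold. This proves exactness.

Now let $P$ and $Q$ refer to the whole window. Let $\Lambda\ge0$ be the maximum of $\log(P/Q)$ over prefixes of the output, including the empty prefix. In the equivalent description, the independent thresholds of all rounds that end in a correction sum to at most $\Lambda$. So the expected number of corrections is at most $z=\mathbb E_P\Lambda$.

We bound $z$ by a standard maximal inequality (compare Barron, 1985). Stopping the likelihood-ratio martingale gives $x\,Q(e^\Lambda>x)\le P(e^\Lambda>x)$ for $x\ge1$. Integrating yields $\mathbb E_Qe^\Lambda\le1+z$. The variational inequality for relative entropy then gives

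$$z\le D_{\mathrm{KL}}(P\|Q)+\log(1+z)\le D_{\mathrm{KL}}(P\|Q)+z/2+1/4.$$

A window therefore takes at most $2+z\le3+2D_{\mathrm{KL}}(P\|Q)$ expected calls. The expected divergences sum to

$$\sum_tH(X_t\mid\text{earlier windows})-H(X)\le\mathrm{TC}(P).\qquad\blacksquare$$

### Proof of Theorem 1

For the upper bound, group the tokens into $N'=\lceil N/w\rceil$ consecutive chunks of length $w$, the last possibly shorter. At chunk boundaries, the oracle supplies perfect marginals for the next $K'=\lfloor K/w\rfloor$ chunks, and $N'/K'\le4N/K$.

Grouping preserves entropy. It does not increase total correlation, by subadditivity of entropy. It does not increase dual total correlation, by (1) and the chain rule. Sequential sampling of chunks, Proposition 2 and Theorem 2 therefore give exact decoders whose expected call counts have orders

$$\frac Nw,\qquad\frac NK+h,\qquad\frac NK+c,\qquad\frac NK+\sqrt{\frac{Nd}w}.$$

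The best of these uses $O(\Psi)$ calls.

For the lower bound, an exact decoder must make at least one call, because the class contains two distinct point masses. Combining this with Theorem 3 and $K+L\le2KL$ gives $R^\star(h,c,d)=\Omega(\Psi/L^2)$. $\blacksquare$
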